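\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ev}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\bE}{\bar{\mathcal E}}
\newcommand{\bG}{\bar{\mathcal G}}
\newcommand{\bL}{\bar{\mathcal L}}
\newcommand{\bmu}{\bar\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp metastable asymptotics for degenerate landscapes in the generalized Hopfield model with finitely many bounded patterns}
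\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Metropolis dynamics of the generalized Hopfield model with $n$ spins, a $C^2$ potential and a fixed number $p$ of bounded patterns with non-singular second moment matrix. The patterns need not be discrete or independent, and the critical points of the rate function may be arbitrarily degenerate. We construct an explicit diffusion in $\R^p$. The mean time to pass from a well to the other minima of equal or lower level, under the last-exit biased initial distribution, is shown to be asymptotic to $n$ times the ratio of a mass and a capacity of this diffusion. The eigenvalues of the two generators which tend to zero are also asymptotically equal. We evaluate the capacity for finitely many parallel saddles whose Hessians have a negative eigenvalue or a one-dimensional kernel.
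\end{abstract}

\section{Introduction}

In the generalized Hopfield model (see \cite{hop}, \cite{s}) the spins $\sigma\in\{-1,1\}^n$ interact through their overlaps with $p$ patterns. Let $\xi_i\in[-1,1]^p$ collect the components of the patterns at site $i$. The order parameter and the unnormalized Gibbs measure are
\[
X(\sigma)=\frac1n\sum_{i=1}^n\xi_i\sigma_i,\qquad \mu(\sigma)=2^{-n}e^{nV(X(\sigma))}.
\]
Here $V=\beta v$ is the product of the inverse temperature and a $C^2$ potential. Only its values on $[-1,1]^p$ matter, so we take $V\in C_c^2(\R^p)$. We treat the patterns as deterministic and always suppose that, for some $c_0>0$,
\begin{equation}\label{c0}
\frac1n\sum_i\xi_i\xi_i^T\ge c_0 .
\end{equation}
Put $L_n(t)=\frac1n\sum_i\log\cosh(t\cdot\xi_i)$. Up to a constant, the finite volume rate function of $X$ is $I_n=L_n^*-V$, where $*$ denotes the Legendre transform.

It is convenient to modify $I_n$ near the boundary of its domain. Let $T=\|\nabla V\|_\infty+2$ and $\psi(t)=\psi_0(|t|-T)$, where $\psi_0$ is a fixed smooth convex function with $\psi_0=0$ on $(-\infty,0]$ and $\psi_0''=1$ on $[1,\infty)$. Set
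\[
J_n=(L_n+\psi)^*-V,\qquad t(x)=\nabla(L_n+\psi)^*(x),\qquad x\in\R^p .
\]
The functions $J_n$ and $I_n$ agree on the \emph{core} $\{|t(x)|\le T\}$. They have the same critical points and the same barriers between them (see Section 2.1). If the empirical measures of the $\xi_i$ converge, we define $L,I,J$ in the same way from the limit law. Then $J_n\to J$ in $C^2_{\rm loc}$.

\begin{assumption}\label{ass}
(a) The measures $\frac1n\sum_i\delta_{\xi_i}$ converge weakly to a law with invertible second moment matrix.

(b) The point $m$ is a local minimum of $J$, and $M$ is a non-empty set of local minima on which $J\le J(m)$. The height
\[
\Phi=\inf\Big\{\max_\gamma J:\ \gamma\text{ a path from $m$ to $M$}\Big\}
\]
exceeds $J(m)$. Every local minimum with $J\le J(m)$ lies in $M$ or in the component $\cW_0$ of $\{J<\Phi\}$ containing $m$.
\end{assumption}

\noindent{\bf Remark.} Part (a) holds almost surely for i.i.d.\ vectors $\xi_i$ whose law is not carried by a proper linear subspace. Part (b) only specifies the transition to be studied. If the local minima have distinct values, it holds for every non-global minimum $m$, with $M$ the set of lower minima. This is the setting of \cite{s}. We assume nothing about Hessians, about the number or shape of the saddles, or about boundary values of $I$.

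\medskip
The dynamics is the discrete time chain which moves from $\sigma$ to $\sigma^i$, the configuration with spin $i$ reversed, with probability $c_i(\sigma)/n$, where $c_i(\sigma)=\min(1,\mu(\sigma^i)/\mu(\sigma))$. With $\nabla_iu(\sigma)=u(\sigma^i)-u(\sigma)$, put
\[
\cL u=\sum_ic_i\nabla_iu,\qquad \Gamma(u,u')=\frac12\sum_ic_i\nabla_iu\,\nabla_iu',\qquad \cE(u,u')=\mu(\Gamma(u,u')).
\]
Thus the transition matrix is $1+\cL/n$. We write $\cE(u)=\cE(u,u)$, and likewise for other quadratic forms.

Let $N_m$ and $N_M$ be the closed neighbourhoods of $m$ and $M$ of a fixed radius, so small that $J<\Phi$ on both. We call sets $\cA\subset X^{-1}(N_m)$ and $\cB\subset X^{-1}(N_M)$, depending on $n$, \emph{admissible} if
\[
\mu\big((\cA\cup\cB)\cap\{|X-x|<\eta\}\big)\ge e^{-nJ(x)-o(n)}\qquad\text{for all }x\in\{m\}\cup M,\ \eta>0 .
\]
The full preimages are admissible. If $M$ is finite and the patterns take finitely many values, then $X$ takes polynomially many values. In that case one may also use, for each $x$, the most likely level set of $X$ within distance $n^{-1/4}$ of $x$. Let $\tau$ denote hitting times after time $0$. The last-exit biased distribution on $\cA$ is $\nu_{\cA,\cB}(\sigma)\propto\mu(\sigma)\mathbb P^\sigma(\tau_\cB<\tau_\cA)$.

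We now define the diffusion. For $x\in\R^p$ let $t$ be the projection of $t(x)$ onto the ball $\{|t|\le T\}$, and put
\begin{gather*}
s_i=\cosh^{-2}(t\cdot\xi_i),\qquad \kappa_i=1+e^{-2|t\cdot\xi_i|},\\
\Sigma=\frac1n\sum_is_i\xi_i\xi_i^T,\qquad B_\lambda=\frac1n\sum_i\frac{s_i}{\kappa_i+\lambda}\,\xi_i\xi_i^T .
\end{gather*}
Define the number $\lambda(x)$ and the mobility matrix $D(x)$ by
\begin{equation}\label{defD}
\lambda=\min\{\lambda'\ge0:\ (\Sigma-\lambda'B_{\lambda'})^{-1}\ge V''(x)\},\qquad D=\Sigma B_\lambda^{-1}\Sigma-\lambda\Sigma .
\end{equation}
The diffusion has reversible measure and Dirichlet form
\[
\bmu(dx)=\Big(\frac n{2\pi}\Big)^{p/2}\frac{e^{-nJ_n(x)}}{\sqrt{\det\Sigma(x)}}\,dx,\qquad \bE(f)=\frac1n\int\nabla f\cdot D\nabla f\,d\bmu .
\]
Let $\bL$ be its generator in $L^2(\bmu)$, and let
\[
\Capa_n=\inf\{\bE(f):\ f=1\text{ on }N_m,\ f=0\text{ on }N_M\}.
\]
We can now state the two main theorems.

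\begin{theorem}\label{main}
Under Assumption \ref{ass}, for all admissible $\cA,\cB$,
\[
\ev^{\nu_{\cA,\cB}}[\tau_\cB]=n\,\frac{\bmu(\cW_0)}{\Capa_n}\,(1+o(1)).
\]
\end{theorem}

The second theorem needs no assumption on the landscape. Let $0=\gamma_0<\gamma_1\le\dots$ and $0=\bar\gamma_0<\bar\gamma_1\le\dots$ be the eigenvalues of $-\cL$ and $-\bL$.

\begin{theorem}\label{spec}
Assume \eqref{c0}. For every $\eps>0$ there are $C_\eps$ and $n_\eps$ such that
\[
\Big|\frac1{\gamma_k}-\frac1{\bar\gamma_k}\Big|\le\frac\eps{\bar\gamma_k}+C_\eps\qquad\text{for }n\ge n_\eps,\ 1\le k<2^n .
\]
These constants depend only on $\eps$, $p$, $c_0$, a bound on $\|V\|_{C^2}$ and a modulus of continuity of $V''$. In particular, $\gamma_k/\bar\gamma_k\to1$ whenever one of the two eigenvalues tends to $0$.
\end{theorem}

Being uniform, Theorem \ref{spec} also applies to barriers which vanish with $n$ and to temperatures in a critical window. Proposition \ref{explicit} expresses $\Capa_n$ through explicit integrals when there are finitely many parallel saddles whose Hessians have a negative eigenvalue or a one-dimensional kernel. For other landscapes the answer remains a $p$-dimensional capacity.

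Theorem \ref{main} extends the main theorem of Shkolnikov \cite{s}. That theorem concerns independent, finitely valued patterns and finitely many saddles lying below the boundary values of $I$. Degenerate Hessians are allowed in its statement, but the prefactor proposed there is built from Hessians, rates and weights at the critical points. The example at the end of Section 3 shows that in the degenerate case these data do not determine even the power of $n$. We use no result of \cite{s}.

Sharp asymptotics at non-degenerate saddles were obtained by exact lumping in \cite{begk1}, \cite{adh}, \cite{bhm}, and their relation to small eigenvalues was developed in \cite{begk2}. Bianchi, Bovier and Ioffe \cite{bbi} treated the Curie--Weiss model with a continuous random field, where lumping fails; see also \cite{ss}. They exclude degenerate critical points, and they observe that the naive projection of the chain onto the order parameter gives a wrong prefactor. Our theorems show that a reduction to the order parameter is sharp once the mobility \eqref{defD} is used. Pointwise initial conditions and the exponential law, obtained for their model in \cite{bbi2}, are not addressed here. For diffusions, various classes of degenerate critical points are studied in \cite{bg}, \cite{ajv}, \cite{abm}, \cite{del}, \cite{wz}. Proposition \ref{explicit} is a computation in the manner of \cite{bg} and \cite{ajv}.

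We follow the potential theoretic approach of \cite{begk1}. Let $\capa(\cA,\cB)$ be the minimum of $\cE(u)$ over functions with $u=1$ on $\cA$ and $u=0$ on $\cB$, and let $u_*\in[0,1]$ be the minimizer. By \cite[(2.12)]{bbi},
\begin{equation}\label{pot}
\ev^{\nu_{\cA,\cB}}[\tau_\cB]=n\,\mu(u_*)/\capa(\cA,\cB).
\end{equation}
A general landscape offers no explicit test function. We start instead from an almost harmonic function of the diffusion. On most balls of radius of order $n^{-1/2}$, counted by energy, it is close to a one-dimensional profile. Each profile has a counterpart in the spin system with the same conditional mean and the same flux. Gluing the counterparts gives the upper and the lower bound together.

Several ingredients have known origins. The equation for $\lambda$ is a matrix analogue of \cite[(1.29)]{bbi}, and functions of the unstable mode are the test functions of that paper. The matrix $D^{-1}$ is a friction evaluated at the unstable frequency, as in the theory of Grote and Hynes \cite{gh}. Estimating the gradient of an almost harmonic function by Bochner's formula and Agmon weights is the idea behind the Witten complex method \cite{hkn}.

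Section 2 constructs the test function and determines the capacity. Section 3 proves Theorems \ref{main} and \ref{spec} and evaluates the prefactor.

\section{Asymptotics of the capacity}

Sections 2.1--2.3 use only \eqref{c0}. Throughout them $n$ is large, and constants and error terms are uniform in the sense of Theorem \ref{spec}. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\bmu)$. Norms over a ball $\ball(y,r)$ refer to Lebesgue measure.

\medskip\noindent{\bf 2.1. The landscape and local averages.}
The Hessian of $L_n+\psi$ is bounded above and away from zero, and its third derivatives are bounded. Hence $x\mapsto t(x)$ is bi-Lipschitz, $J_n$ grows quadratically, and the $J_n''$ are bounded and equicontinuous. Since $\nabla J_n=t-\nabla V$, we have $|\nabla J_n|\ge2$ outside the core. Clearly $J_n\le I_n$. For $t=t(x)$ we have $x-\nabla L_n(t)=\nabla\psi(t)$ and $t\cdot\nabla\psi-\psi\ge T|\nabla\psi|$, so
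\begin{equation}\label{retract}
J_n(x)-I_n(\nabla L_n(t))=t\cdot\nabla\psi(t)-\psi(t)-V(x)+V(\nabla L_n(t))\ge0 .
\end{equation}
Thus $I_n$ and $J_n$ give the same minimax heights between points of the core. All local minima of $I_n$ are critical points, because $L_n^*$ has infinite slope at the boundary of its domain. The same statements hold for $I$ and $J$.

From $1\le\kappa_i\le2$ we get $\Sigma\le D\le2\Sigma$. The derivative of $(\Sigma-\lambda B_\lambda)^{-1}$ in $\lambda$ is at least $\Sigma^{-1}/2$, so $\lambda(x)$ and $D(x)$ are bounded and equicontinuous. Moreover $(\Sigma-\lambda B_\lambda)^{-1}=\Sigma^{-1}+\lambda D^{-1}$, and $J_n''=\Sigma^{-1}-V''$ in the core. Therefore
\begin{equation}\label{eig}
\lambda=\big(-\lambda_{\min}(D^{1/2}J_n''D^{1/2})\big)_+\qquad\text{in the core.}
\end{equation}

We pass to the variables $y=\sqrt n\,x$ and $Y=\sqrt n\,X$. To \emph{mollify} will mean to convolve with a smooth probability density at scale $n^{1/4}$ in $y$. A bounded function then acquires derivatives of size $o(1)$, and a function which is equicontinuous in $x$ changes by $o(1)$. We mollify $D$ and $\log\det\Sigma$ in the definitions of $\bmu$ and $\bE$. This changes both by uniform factors $1+o(1)$ and does not affect the theorems. Now
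\[
\bmu=e^{-U}dy,\qquad \bE(f)=\int\nabla f\cdot D\nabla f\,d\bmu,\qquad \bL f=e^U\operatorname{div}(e^{-U}D\nabla f),
\]
where $U=nJ_n+\frac12\log\det(2\pi\Sigma)+o(1)$, $\nabla U=\sqrt n\,\nabla J_n+o(1)$ and $U''=J_n''+o(1)$. The right-hand sides are evaluated at $x=y/\sqrt n$. Let $\Omega_R=\{|\nabla U|\le R\}$.

For a \emph{node} $j\in\mathbb Z^p$ put $b_j=\nabla U(j)$ and $t_j=t(j/\sqrt n)$. Let $\nu_t$ be the product measure with means $\tanh(t\cdot\xi_i)$, and let $Z_t=\sqrt n(X-\nabla L_n(t))$. In the core, $Z_{t_j}=Y-j$. Fix $T'>T+1$ so large that
\begin{equation}\label{far}
\sum_{j:\,|t_j|\ge T'-1}e^{-U(j)}\le4^{-n}e^{-n\|V\|_\infty}.
\end{equation}
Expanding $\mu/\nu_t=\exp\big(n[V(X)-t\cdot X+L_n(t)]\big)$ gives, for fixed $r$,
\begin{align}
\mu&\le C_re^{-U(j)+C_r|b_j|}\,\nu_{t_j}&&\text{on }\{|Y-j|\le r\},\label{up}\\
\mu&\ge C_r^{-1}e^{-U(j)-C_r|b_j|}\,\nu_{t_j}&&\text{on }\{|Z_{t_j}|\le r\},\text{ if }|t_j|\le T',\label{low}\\
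\mu&=(1+o(1))\frac{e^{-U(Y)}}{\mathfrak g_\Sigma(Y-j)}\,\nu_{t_j}&&\text{on }\{|Y-j|\le r\},\text{ if }b_j=O(1).\label{sharp}
\end{align}
Here $\mathfrak g_\Sigma$ is the centred Gaussian density with covariance $\Sigma(j/\sqrt n)$. Outside the core, \eqref{up} uses $\psi\ge0$, and \eqref{low} uses \eqref{retract} and $|b_j|\ge\sqrt n$. We shall combine \eqref{sharp} with the ordinary central limit theorem, so no lattice or density condition on the patterns is needed.

Take a smooth partition of unity $\chi_j=\chi(\cdot-j)\ge0$ with $\chi$ supported in $\ball(0,\sqrt p)$. Call $k$ a neighbour of $j$, written $k\sim j$, if $|k-j|\le2\sqrt p+2$. For a large constant $\rho\ge2\sqrt p+4$ let $\cS_j=\{|Y-j|\le\rho\}$. For a function $u$ of the spins define
\[
u_j=\nu_{t_j}\big(u\,\big|\,|Z_{t_j}|\le\rho\big)\ \text{ if }|t_j|\le T',\qquad u_j=u(1,\dots,1)\ \text{ otherwise},
\]
and put $Pu=\sum_ju_j\chi_j$. Note that $P1=1$.

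\begin{lemma}\label{local}
If $\rho$ is large enough, there are numbers $\cE_j(u)\ge\mu(\Gamma(u);\cS_j)$ with $\sum_j\cE_j(u)\le C\cE(u)$ such that
\begin{align*}
e^{-U(j)}(u_k-u_j)^2&\le Ce^{C|b_j|}\cE_j(u)&&\text{for all }k\sim j,\\
\mu((u-u_j)^2;\cS_j)&\le Ce^{C|b_j|}\cE_j(u)&&\text{for $j$ in the core.}
\end{align*}
\end{lemma}

\begin{proof}
1) We first prove a local Poincar\'e inequality, using a Lyapunov function as in \cite{bbcg}. Let $|t|\le T'$, $\nu=\nu_t$, $Z=Z_t$ and $\cS=\{|Z|\le r\}$. Suppose $\nu(u;\cS)=0$, and put $N=\nu(u^2;\cS)$ and $E=\nu(\Gamma(u);\cS)$. We claim that $N\le CE$ if $r$ is large.

The generator $\cL_0$ which resamples each spin from $\nu$ at rate one satisfies $-\cL_0|Z|^2\ge2|Z|^2-C$. Suppressing the jumps which leave $\cS$ preserves reversibility, and it preserves this inequality on $\cS$. Multiply by $u^2$ and sum by parts. Since $c_i\ge c>0$ and $|\nabla_i|Z|^2|\le Cn^{-1/2}(1+|Z|)$, we get
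\[
\nu(u^2|Z|^2;\cS)\le CN+CE^{1/2}\nu(u^2(1+|Z|^2);\cS)^{1/2}.
\]
Hence $\nu(u^2|Z|^2;\cS)\le C(N+E)$, with $C$ independent of $r$. For $\Theta=(1-2|Z|/r)_+$, both $\nu((1-\Theta)^2u^2;\cS)$ and $\nu(\Theta u)^2$ are therefore at most $Cr^{-2}(N+E)$. The Efron--Stein inequality gives
\[
\operatorname{Var}_\nu(\Theta u)\le C\nu(\Gamma(\Theta u))\le CE+Cr^{-2}N.
\]
So $N\le CE+Cr^{-2}N$, and the claim follows.

2) Take $\rho$ so large that the claim holds for $r\ge\rho$ and that $\nu_t(|Z_t|\le\rho)\ge\frac12$. Let $|t_j|<T'-1$. For a suitable constant $\rho'$, the set $\{|Z_{t_j}|\le\rho'\}$ contains $\{|Z_{t_k}|\le\rho\}$ for all $k\sim j$, and $\nu_{t_k}$ is comparable to $\nu_{t_j}$ on it. Step 1, \eqref{up} and \eqref{low} give both inequalities with
\[
\cE_j(u)=\mu(\Gamma(u);\cS_j)+\mu(\Gamma(u);|Z_{t_j}|\le\rho').
\]
These sets have bounded overlap, because $j\mapsto\sqrt n\,\nabla L_n(t_j)$ is bi-Lipschitz for $|t_j|\le T'$. For $|t_j|\ge T'-1$ replace the second term by $e^{-U(j)}(\operatorname{osc}u)^2$. The sum of these terms is controlled by \eqref{far} and the trivial bound $(\operatorname{osc}u)^2\le n2^ne^{n\|V\|_\infty}\cE(u)$.
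\end{proof}

\begin{lemma}\label{mass}
For every $\eps>0$ there are $R$ and $C_\eps$ such that the function $\vartheta=\min(1,(2-2|\nabla U|/R)_+)$, which is supported in $\Omega_R$, satisfies
\[
\big|\mu(u^2)-\|\vartheta Pu\|^2\big|\le\eps\mu(u^2)+C_\eps\cE(u),\qquad
\|f\|^2-\|\vartheta f\|^2\le\eps(\|f\|^2+\bE(f))
\]
for all $u$ and all $f$ in the domain of $\bE$.
\end{lemma}

\begin{proof}
1) Integration by parts gives $\bmu(|\nabla U|^2f^2)=\bmu(f^2\tr U''+2f\nabla f\cdot\nabla U)$. Hence $\bmu(|\nabla U|^2f^2)\le C(\|f\|^2+\bE(f))$. This proves the second assertion, and shows that $\bL$ has discrete spectrum.

2) For the spins we integrate by parts as in \cite{ch}. Put $\mathfrak h_i=\xi_i\cdot\nabla V(X)$ and
\[
G=\sqrt n\big(X-\nabla L_n(\nabla V(X))\big)=n^{-1/2}\sum_i\xi_i(\sigma_i-\tanh\mathfrak h_i).
\]
As $t(\cdot)$ is Lipschitz, $|\nabla U(Y)|\le C(1+|G|)$. Under $\mu$, the conditional mean of $\sigma_i$ given the other spins is $\tanh\mathfrak h_i+O(1/n)$. Also $|G|\le C\sqrt n$ and $|\nabla_iG|\le Cn^{-1/2}$. Consequently
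\begin{align*}
\mu(u^2|G|^2)&\le C\mu(u^2)+Cn^{-1/2}\sum_i\mu(|\nabla_i(u^2G)|)\\
&\le C\mu(u^2)+C\cE(u)^{1/2}\mu(u^2|G|^2)^{1/2}.
\end{align*}
It follows that $\mu((1-\vartheta(Y)^2)u^2)\le CR^{-2}(\mu(u^2)+\cE(u))$.

3) Lemma \ref{local} gives $\mu(\vartheta(Y)^2(u-Pu(Y))^2)\le C_R\cE(u)$. If $\chi_j\vartheta\not\equiv0$, then \eqref{sharp} and the central limit theorem give, uniformly,
\[
\mu\big((\vartheta^2\chi_j\chi_k)(Y)\big)-\bmu(\vartheta^2\chi_j\chi_k)=o(e^{-U(j)}).
\]
For these $j$, \eqref{low} gives $e^{-U(j)}u_j^2\le C_R\,\mu(u^2;\cS_j)$. Hence $\mu((\vartheta Pu)^2(Y))=\|\vartheta Pu\|^2+o(1)\mu(u^2)$. Together with step 2 this proves the first assertion.
\end{proof}

\noindent{\bf 2.2. Almost harmonic functions of the diffusion.}
Put
\begin{gather*}
S=D^{1/2},\qquad q=S\nabla U,\qquad H=SU''S,\\
\lambda_*=(-\lambda_{\min}(H))_+,\qquad \phi=2\,q\cdot(1+5|H|)^{-1}q,
\end{gather*}
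where $|H|=(H^2)^{1/2}$. By \eqref{eig}, $\lambda_*=\lambda+o(1)$ in the core. For a function $h$, let $\bar h_j$ be its Lebesgue mean over $\ball(j,1)$, and let
\[
E_j=e^{-U(j)}\|\nabla h\|^2_{L^2(\ball(j,\rho))}.
\]
The next lemma locates the energy of an almost harmonic function and constrains its local shape.

\begin{lemma}\label{apriori}
Let $h$ be in the domain of $\bL$, with $g=-\bL h$ supported in $\Omega_R$.

(a) There are $\delta>0$, $C$ and $C_R$ such that, for every large $K$ and $n\ge n(K)$,
\[
\sum_j\exp\big(\delta|b_j|^2+\phi(j)1_{\{|b_j|\le2K\}}\big)E_j\le C\bE(h)+C_R\|g\|^2 .
\]

(b) There is a bounded matrix field $\Xi$, with derivative $o(1)$, such that
\[
\Delta:=g^2+\big|h''-(\Xi\nabla U)(\nabla h)^T\big|^2+|(U''D+\lambda_*)\nabla h|^2
\]
satisfies $\bmu(\Delta)\le C\|g\|^2+o(1)\bE(h)$.
\end{lemma}

\begin{proof}
The space $C_c^\infty$ is an operator core for $\bL$, since $D$ is smooth, bounded and uniformly elliptic and $U\in C^2$. We prove \eqref{agmon} and (b) for $h\in C_c^\infty$, with no condition on the support of $g$. They then extend to the domain by approximation. Write $\omega=S\nabla h$.

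1) Let $\varphi$ be bounded and Lipschitz with $0\le\varphi\le C|q|^2$, and suppose that $q'=S\nabla\varphi$ satisfies $|q'|\le0.9|q|+1$. Multiply $-\bL h=g$ by $e^\varphi D\nabla U\cdot\nabla h$ and integrate by parts twice. This gives
\[
\bmu(e^\varphi g\,q\cdot\omega)=\tfrac12\bmu\Big(e^\varphi\Big[|\omega|^2|q|^2-q'\cdot\big(|\omega|^2q-2(\omega\cdot q)\omega\big)+O(1+|q|)|\omega|^2\Big]\Big).
\]
The vector $|\omega|^2q-2(\omega\cdot q)\omega$ has length $|\omega|^2|q|$. Hence $\bmu(e^\varphi|q|^2|\omega|^2)\le C\bmu(e^\varphi(|\omega|^2+g^2))$. Where $|q|^2>2C+2$ the term $|\omega|^2$ can be absorbed on the left, and elsewhere $\varphi$ is bounded by a constant. So
\begin{equation}\label{agmon}
\bmu\big(e^\varphi(1+|q|^2)|\omega|^2\big)\le C\bE(h)+C\bmu(e^\varphi g^2).
\end{equation}

Define $\tilde\phi$ like $\phi$, but with the matrix $(1+5|H|)^{-1}$ mollified. On $\{\tilde\phi\le K^3\}$ the vector $q$ is bounded, so there $\tilde\phi=\phi+o(1)$ and $|S\nabla\tilde\phi|\le\frac45|q|+o(1)$. For small $\delta$ we may therefore take
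\[
\varphi=\min(\tilde\phi,K^3)+2\delta\min(|\nabla U|^2,N)
\]
in \eqref{agmon} and let $N\to\infty$. On $\ball(j,\rho)$ both $\varphi$ and $U$ vary by at most $C(1+|b_j|)$. This gives (a).

2) For a compactly supported vector field $w$ we have the Bochner identity
\[
\bmu\big((\operatorname{div}w-w\cdot\nabla U)^2\big)=\bmu\big(\tr[(\nabla w)^2]+w\cdot U''w\big).
\]
Taking $w=D\nabla h$ gives
\begin{equation}\label{boch}
\|g\|^2=\bmu\Big(\sum_{l=1}^p|S\nabla\omega_l|^2+\omega\cdot H\omega\Big)+o(1)\bmu(|h''|^2+|\nabla h|^2).
\end{equation}
In particular $\bmu(|h''|^2)\le C(\|g\|^2+\bE(h))$.

Let $\Pi$ be the mollification of the spectral projection of $H$ onto $(-\infty,0)$. Then $0\le\Pi\le1$, its derivative is $o(1)$, and $-\tr(\Pi H)\ge\lambda_*-o(1)$ by equicontinuity of $H$. For scalar $f$, expanding the square and integrating by parts gives
\begin{multline*}
\bmu(|S\nabla f|^2)=\bmu(|S\nabla f-f\Pi q|^2)\\
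+\bmu\big(f^2[\,q\cdot(\Pi-\Pi^2)q-\tr(\Pi H)+o(1)|q|\,]\big).
\end{multline*}
Insert this with $f=\omega_l$ into \eqref{boch}, and bound the errors by \eqref{agmon} with $\varphi=0$. We obtain
\[
\bmu\Big(\sum_l|S\nabla\omega_l-\omega_l\Pi q|^2+\omega\cdot(H+\lambda_*)\omega\Big)\le C\|g\|^2+o(1)\bE(h).
\]
Since $0\le H+\lambda_*\le C$, this implies (b) with $\Xi=S^{-1}\Pi S$.
\end{proof}

\noindent{\bf 2.3. Lifting to the spin system.}
The following lemma is the main step of the proof.

\begin{lemma}\label{lift}
Fix $R$. Let $h=h_n$ satisfy $\bE(h)=1$, and suppose that $g=-\bL h$ is supported in $\Omega_R$ and $\|g\|\to0$. For every $\eps\in(0,1)$ and large $n$ there is a function $F$ of the spins such that
\begin{enumerate}
\item[(i)] $|\cE(F,u)-\langle g,Pu\rangle|\le\eps\,\cE(u)^{1/2}$ for all $u$;
\item[(ii)] $|\cE(F)-1|\le3\eps$;
\item[(iii)] $|F-\bar h_j|\le e^{C_\eps\sqrt n}\|\nabla h\|_{L^2(\ball(j,\rho))}$ on $\{|Y-j|\le\sqrt p\}$, for all $j$.
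\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be large. Constants denoted by $C$ do not depend on $K$. Terms $o(1)$ are taken at fixed $K$.

1) \emph{Local profiles.} Let $|b_k|\le3K$. In this step $s_i,\kappa_i,\Sigma,\lambda$ and the unmollified $D$ are evaluated at $k/\sqrt n$. If $\nabla h$ has mean zero on $\ball(k,1)$, put $F^{(k)}=\bar h_k$. Otherwise let $\ell$ be the positive multiple of this mean with $\ell\cdot D\ell=1$, and put $\theta=b_k\cdot D\ell$. Let $\Psi$ be the solution of
\begin{equation}\label{ode}
\Psi''(s)=(\theta-\lambda s)\Psi'(s)
\end{equation}
for which $\Psi(\ell\cdot(y-k))$ has the same mean and the same mean gradient as $h$ on $\ball(k,1)$.

With $\bar\sigma_i=\sigma_i-\tanh(t_k\cdot\xi_i)$, define
\begin{gather*}
\mathsf a=B_\lambda^{-1}\Sigma\ell,\qquad \alpha_i=\frac{\mathsf a\cdot\xi_i}{\kappa_i+\lambda},\qquad W=n^{-1/2}\sum_i\alpha_i\bar\sigma_i,\\
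d=\frac1n\sum_i\kappa_is_i\alpha_i^2,\qquad \varsigma=\frac1n\sum_is_i\alpha_i^2-\ell\cdot\Sigma\ell .
\end{gather*}
The definition of $D$ gives the three identities
\begin{equation}\label{ident}
\frac1n\sum_is_i\alpha_i\xi_i=\Sigma\ell,\qquad \frac1n\sum_i\kappa_is_i\alpha_i\xi_i=D\ell,\qquad d+\lambda\varsigma=1 .
\end{equation}
By the first, $W-\ell\cdot Z_{t_k}$ is uncorrelated with $Z_{t_k}$ under $\nu_{t_k}$ and has variance $\varsigma$. In particular $0\le\varsigma\le d$. The second identity and the Cauchy--Schwarz inequality give $1\le2d\,\ell\cdot\Sigma\ell\le2d$. By the third, therefore,
\begin{equation}\label{vs}
(1+\lambda)\varsigma\le1,\qquad 2\lambda\varsigma\le1 .
\end{equation}

Let $\mathcal N$ be a standard Gaussian variable. There is a unique function $\Psi_*$ with
\begin{equation}\label{ode*}
d\,\Psi_*''(s)=(\theta-\lambda s)\Psi_*'(s),\qquad \ev\,\Psi_*(s+\sqrt\varsigma\mathcal N)=\Psi(s).
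\end{equation}
Indeed, Gaussian integration by parts and $d+\lambda\varsigma=1$ show that the Gaussian average maps solutions of the first equation to solutions of \eqref{ode}. It preserves constants and strict monotonicity, so it is a bijection between the two solution spaces. As $\Psi_*'$ is a multiple of $\exp((\theta s-\lambda s^2/2)/d)$, a Gaussian integral and \eqref{vs} give
\begin{align}
\ev\,\Psi_*'(s+\sqrt\varsigma\mathcal N)^2&=\frac{\Psi'(s)^2}{\sqrt{1-\lambda^2\varsigma^2}}\exp\frac{\varsigma(\theta-\lambda s)^2}{1+\lambda\varsigma}\notag\\
&\le2\Psi'(s)^2\exp\frac{2(\theta-\lambda s)^2}{1+5\lambda}.\label{second}
\end{align}
We set $F^{(k)}=\Psi_*(W)$. A superscript $(k)$ will indicate the node when necessary.

2) \emph{The function $F$.} Call $k$ \emph{active} if $|b_k|\le K$, and put
\[
F=\sum_{k\text{ active}}\chi_k(Y)F^{(k)}+\sum_{k\text{ not active}}\chi_k(Y)\bar h_k .
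\]
The function $\Psi_*^{(k)}-\bar h_k$ and its first three derivatives are bounded by
\begin{equation}\label{growth}
C_Ke^{C_K|s|}\|\nabla h\|_{L^2(\ball(k,1))}.
\end{equation}
Since $|W|\le C\sqrt n$, this proves (iii). By Hoeffding's inequality, every exponential moment of $W^{(k)}$ under $\nu_{t_j}$ is bounded when $|k-j|$ is bounded. This supplies all the uniform integrability needed below.

Let $\cS_j'=\{|Y-j|\le\sqrt p+1\}$ and $\cF_j=\mu(\Gamma(F);\cS_j')$. On $\cS_j'$,
\begin{equation}\label{GF}
\Gamma(F)\le C\sum_{k\sim j}(\bar h_k-\bar h_j)^2+C\sum_{k\sim j,\ k\text{ active}}\big(\Gamma(F^{(k)})+(F^{(k)}-\bar h_j)^2\big).
\end{equation}
Call $j$ \emph{near} if it has an active neighbour, and \emph{inner} if all its neighbours are active. Near nodes have $|b_j|\le2K$, and nodes which are not inner have $|b_j|\ge K/2$. By \eqref{up}, \eqref{growth} and \eqref{GF},
\begin{equation}\label{crude}
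\cF_j\le C_KE_j\ \text{ if $j$ is near},\qquad \cF_j\le Ce^{C|b_j|}E_j\ \text{ otherwise}.
\end{equation}

By Lemma \ref{apriori}(b) we can choose $\eta_n\downarrow0$ with $\bmu(\Delta)/\eta_n\to0$. Call a near node \emph{regular} if $E_j>0$ and $e^{-U(j)}\int_{\ball(j,\rho)}\Delta\,dy\le\eta_nE_j$. Then
\begin{equation}\label{irreg}
\sum_{j\text{ near, not regular}}E_j\le C_K\,\bmu(\Delta)/\eta_n\to0 .
\end{equation}
In steps 3 and 4 we show that for large $n$ all regular nodes satisfy
\begin{equation}\label{A}
\cF_j\le Ce^{C|b_j|+\phi(j)}E_j,
\end{equation}
and that, uniformly over regular inner nodes $j$ and $k\sim j$,
\begin{gather}
\mu\big((\cL F^{(j)})^2+\Gamma(F-F^{(j)});\cS_j'\big)=o(E_j),\label{B}\\
\mu\big(\chi_j(Y)\Gamma(F,\chi_k(Y))\big)-\bmu(\chi_j\nabla h\cdot D\nabla\chi_k)=o\big((e^{-U(j)}E_j)^{1/2}\big).\label{Cc}
\end{gather}
It suffices to prove these along a subsequence of an arbitrary sequence of regular nodes $j=j_n$.

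3) \emph{The limit at a regular node.} The construction commutes with increasing affine changes of $h$. So we may normalize $\bar h_j=0$ and $\|\nabla h\|_{L^2(\ball(j,\rho))}=1$, which makes $E_j=e^{-U(j)}$. Pass to a subsequence along which $b_j\to b$ and all the bounded parameters at $j$ converge. We use the same letters for their limits.

Regularity bounds $h(j+\cdot)$ in $H^2(\ball(0,\rho))$. Along a further subsequence it converges weakly in $H^2$ and strongly in $H^1$ to a non-constant function $h_\infty$. This function satisfies
\begin{gather*}
h_\infty''=\big(\Xi(b+U''y)\big)(\nabla h_\infty)^T,\qquad (U''D+\lambda)\nabla h_\infty=0,\\
\tr(Dh_\infty'')=(b+U''y)\cdot D\nabla h_\infty .
\end{gather*}
By the first equation $h_\infty$ is smooth, and along any line $\nabla h_\infty$ solves a linear differential equation with a scalar coefficient. So $\nabla h_\infty$ never vanishes and has constant direction. Thus $h_\infty=\Psi(\ell\cdot y)$ with $\Psi'>0$ and $\ell\cdot D\ell=1$. The second equation gives
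\begin{equation}\label{mode}
U''D\ell=-\lambda\ell,
\end{equation}
and the third then gives \eqref{ode} with $\theta=b\cdot D\ell$.

For each fixed offset $k-j$ with $k\sim j$, it follows that $\ell^{(k)}\to\ell$ and $\theta^{(k)}\to\theta-\lambda\ell\cdot(k-j)$. Hence $\Psi_*^{(k)}\to\Psi_*(\cdot+\ell\cdot(k-j))$ locally uniformly with derivatives. Also $\max_i|\alpha_i^{(k)}-\alpha_i^{(j)}|\to0$, and
\[
\tanh(t_k\cdot\xi_i)-\tanh(t_j\cdot\xi_i)=n^{-1/2}s_i\,\xi_i\cdot\Sigma^{-1}(k-j)+o(n^{-1/2}).
\]
Write $W=W^{(j)}$, $Z=Y-j$ and $\nu=\nu_{t_j}$. By \eqref{ident}, $W^{(k)}-W\to-\ell\cdot(k-j)$ in $\nu$-probability, and $\Gamma(W^{(k)}-W)\to0$ uniformly. Therefore
\begin{equation}\label{compat}
\nu\big((F^{(k)}-\Psi_*(W))^2+\Gamma(F^{(k)}-\Psi_*(W))\big)\to0\qquad(k\sim j).
\end{equation}
By the central limit theorem and \eqref{ident},
\begin{equation}\label{clt}
(Z,W)\Rightarrow(Z_\infty,\ \ell\cdot Z_\infty+\sqrt\varsigma\mathcal N),
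\end{equation}
where $Z_\infty$ has density $\mathfrak g_\Sigma$ and is independent of $\mathcal N$.

Now \eqref{up}, \eqref{GF}, \eqref{compat} and \eqref{clt} give
\[
\limsup\cF_j/E_j\le Ce^{C|b|}\sup_{|s|\le C}\ev\big[(1+\Psi_*^2+\Psi_*'^2)(s+\sqrt\varsigma\mathcal N)\big].
\]
The normalization and \eqref{ode} give $|\Psi|+|\Psi'|\le Ce^{C|b|}$ for $|s|\le C$. By \eqref{second} and the Gaussian Poincar\'e inequality, the right-hand side is at most $C\exp(C|b|+2\theta^2/(1+5\lambda))$. By \eqref{mode}, $S\ell$ is a unit eigenvector of $H$ with eigenvalue $-\lambda$. Since $\theta=q\cdot S\ell$, we get $2\theta^2/(1+5\lambda)\le\lim\phi(j)$. This proves \eqref{A}.

4) \emph{Drift and flux.} All statements in this step are on $\cS_j'$. We have $c_i=\exp(-(2\sigma_i\mathfrak h_i)_+)+O(1/n)$. With $\kappa(s)=1+e^{-2|s|}$ this means
\[
\cL\sigma_i=-\kappa(\mathfrak h_i)(\sigma_i-\tanh\mathfrak h_i)+O(1/n).
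\]
Moreover $\mathfrak h_i=\xi_i\cdot(t_j+n^{-1/2}\zeta)$, where $\zeta=V''Z-b+o(1)$. The random function
\[
\zeta'\mapsto n^{-1/2}\sum_i\alpha_i\big[\kappa(\xi_i\cdot(t_j+n^{-1/2}\zeta'))-\kappa_i\big]\bar\sigma_i
\]
vanishes at $0$ and has a bounded Lipschitz constant. At each fixed $\zeta'$ it is centred with variance $O(1/n)$. So it tends to zero in probability, uniformly on bounded sets. Using $\kappa_i\alpha_i=\mathsf a\cdot\xi_i-\lambda\alpha_i$ and \eqref{ident}, we obtain, in probability,
\[
\cL W=\lambda W-\mathsf a\cdot Z+D\ell\cdot(V''Z-b)+o(1).
\]
By \eqref{mode}, $V''D\ell=\Sigma^{-1}D\ell+\lambda\ell=\mathsf a$ in the limit. The terms in $Z$ cancel, leaving $\cL W=\lambda W-\theta+o(1)$.

Up to $O(n^{-1/2})$, the $c_i$ equal the independent variables $\exp(-(2\sigma_it_j\cdot\xi_i)_+)$, whose $\nu$-means are $\kappa_is_i/2$. The law of large numbers and \eqref{ident} give $\Gamma(W)\to d$ and $\Gamma(W,Y)\to D\ell$. Taylor's formula and \eqref{ode*} now yield, in $L^2(\nu;\cS_j')$,
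\begin{gather*}
\cL F^{(j)}=d\,\Psi_*''(W)+(\lambda W-\theta)\Psi_*'(W)+o(1)=o(1),\\
\Gamma(F^{(j)},\chi_k(Y))=\Psi_*'(W)\,D\ell\cdot\nabla\chi_k(Y)+o(1).
\end{gather*}
If $j$ is inner, \eqref{compat} gives $\nu(\Gamma(F-F^{(j)});\cS_j')\to0$, and \eqref{B} follows. By \eqref{ode*}, the conditional mean of $\Psi_*'(W)$ given $Z$ in the limit \eqref{clt} is $\Psi'(\ell\cdot Z)$. Since $\nabla h_\infty=\Psi'(\ell\cdot y)\ell$, formula \eqref{sharp} gives \eqref{Cc}.

5) \emph{Summation.} Given $u$, put $\tilde u=u-\sum_{j\text{ active}}\chi_j(Y)(u-u_j)$. Since $\langle g,Pu\rangle=\bE(h,Pu)$, we have $\cE(F,u)-\langle g,Pu\rangle=\sum_j\mathcal R_j$, where
\begin{align*}
\mathcal R_j={}&1_{\{j\text{ active}\}}\,\cE\big(F,\chi_j(Y)(u-u_j)\big)\\
&+\mu(\chi_j(Y)\Gamma(F,\tilde u))-\bmu(\chi_j\nabla h\cdot D\nabla Pu).
\end{align*}
On the support of $\chi_j(Y)$ we have $\Gamma(\tilde u)\le C\Gamma(u)+C\sum(u-u_k)^2$, the sum being over active $k\sim j$. On the support of $\chi_j$ we have $\nabla Pu=\sum_{k\sim j}(u_k-u_j)\nabla\chi_k$. Near nodes lie in the core. So Lemma \ref{local} gives, for every $j$,
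\begin{equation}\label{Rj}
|\mathcal R_j|\le Ce^{C|b_j|}(\cF_j+E_j)^{1/2}\cE_j(u)^{1/2}.
\end{equation}
We divide the nodes into three classes, and sum over each by the Cauchy--Schwarz inequality.

First let $j$ be regular and inner. The first term of $\mathcal R_j$ equals
\[
-\mu\big(\cL F^{(j)}\,\chi_j(Y)(u-u_j)\big)+\cE\big(F-F^{(j)},\chi_j(Y)(u-u_j)\big).
\]
In the second term we may replace $\tilde u$ by $\sum_{k\sim j}(u_k-u_j)\chi_k(Y)$. By \eqref{B}, \eqref{Cc} and Lemma \ref{local}, $\mathcal R_j=o(1)(E_j\cE_j(u))^{1/2}$. These nodes contribute $o(1)\cE(u)^{1/2}$.

The near nodes which are not regular contribute $o(1)\cE(u)^{1/2}$, by \eqref{Rj}, \eqref{crude} and \eqref{irreg}.

Every remaining node has $|b_j|\ge K/2$ and is either regular or not near. By \eqref{Rj}, \eqref{A}, \eqref{crude} and Lemma \ref{apriori}(a), these nodes contribute at most
\[
C\sup_{s\ge K/2}e^{Cs-\delta s^2/2}\;\cE(u)^{1/2}.
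\]
Choosing $K$ large, and then $n$ large, proves (i).

6) \emph{Energy.} By \eqref{growth}, the local averages $F_j$ satisfy $|F_j-\bar h_j|\le C_K\|\nabla h\|_{L^2(\ball(j,3\rho))}$. The Poincar\'e inequality on balls then gives $\bmu((PF-h)^2;\Omega_R)\le C_{K,R}$. As $\|g\|\to0$, we get $\langle g,PF\rangle=\langle g,h\rangle+o(1)=1+o(1)$. Now (i) with $u=F$ gives (ii).
\end{proof}

\noindent{\bf 2.4. Comparison of the capacities.}
In this subsection Assumption \ref{ass} holds and $\cA,\cB$ are admissible. Let $\cW_a$, $a\ge1$, be the components of $\{J<\Phi\}$ which meet $M$. There are finitely many, since each contains a ball of fixed radius. Sets such as $\cW_a$ are identified with their images under $x\mapsto\sqrt n\,x$.

\begin{lemma}\label{rough}
Let $\mathcal O$ be a component of $\{J<\Lambda\}$ and let $\mathcal K\subset\mathcal O$ be compact. There is $c>0$ such that, for large $n$, all $u$ and all nodes $j,k$ in $\mathcal K$,
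\[
(u_j-u_k)^2\le e^{n(\Lambda-c)}\cE(u).
\]
If $m\in\mathcal O$ and $u$ is constant on $\cA$, or if $\mathcal O$ meets $M$ and $u$ is constant on $\cB$, then $u_k$ may be replaced by that constant. The same holds for functions $f$ on $\R^p$, with $\bar f_j,\bE,N_m,N_M$ in place of $u_j,\cE,\cA,\cB$. Also $\|\nabla f\|^2_{L^2(\ball(j,\rho))}\le e^{n(\Lambda-c)}\bE(f)$.
\end{lemma}

\begin{proof}
The set $\mathcal K$ has a connected neighbourhood on which $J\le\Lambda-2c$ and within which $j$ and $k$ are joined by polynomially many neighbouring nodes. There $|\nabla U|=O(\sqrt n)$, so Lemma \ref{local} gives the first bound.

For the second, enlarge $\mathcal K$ to contain a neighbourhood of the relevant minimum $x$. By admissibility there is a core node $k$ close to $x$ for which $\cS_k\cap\cA$, respectively $\cS_k\cap\cB$, has mass at least $e^{-nJ(x)-o(n)}$. By Lemma \ref{local}, the squared difference between $u_k$ and the constant is at most $e^{nJ(x)+o(n)}\cE(u)$.

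For $f$, the gradient bound is immediate from $\bmu=e^{-U}dy$. The rest follows from it and the Poincar\'e inequality on balls.
\end{proof}

\begin{theorem}\label{capthm}
Under Assumption \ref{ass}, for admissible $\cA,\cB$,
\[
\capa(\cA,\cB)=(1+o(1))\Capa_n=e^{-n\Phi+o(n)}.
\]
\end{theorem}

\begin{proof}
1) For $a\ge0$ let $y_a$ minimize $U$ on $\overline{\cW_a}$. Since $J=\Phi$ on $\partial\cW_a$, the points $y_a/\sqrt n$ stay in a compact subset of $\cW_a$, and $\nabla U(y_a)=0$. The function $g_a=1_{\ball(y_a,1)}/\bmu(\ball(y_a,1))$ is supported in $\Omega_R$ for a fixed $R$, and it is bounded by $e^{nJ(m)+o(n)}$.

Let $h$ minimize $\bE$ under the constraints $\langle g_a,h\rangle=\delta_{a0}$, and put $\mathfrak c=\bE(h)$. Then
\[
-\bL h=g:=\sum_ae_ag_a,\qquad \sum_ae_a=0,\qquad e_0=\mathfrak c .
\]
For small $\eta>0$, the function $f_a=1_{\cW_a}\min(1,(\Phi-J)/\eta)$ satisfies $\langle g_{a'},f_a\rangle=\delta_{aa'}$ and $\bE(f_a)\le e^{-n(\Phi-\eta)+o(n)}$. On the other hand, $\cW_0$ and some $\cW_a$ with $a\ge1$ lie in one component of $\{J<\Phi+\eta\}$. So Lemma \ref{rough} gives $\mathfrak c\ge e^{-n(\Phi+\eta)}$. Since $\mathfrak c\le\bE(f_0)$ and $e_a=\bE(h,f_a)$,
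\[
\mathfrak c=e^{-n\Phi+o(n)},\qquad |e_a|\le e^{-n\Phi+o(n)}.
\]
As $\Phi>J(m)$, both $\|g\|^2/\mathfrak c$ and $\|g\|_\infty$ are exponentially small. Apply Lemma \ref{lift} to $h/\sqrt{\mathfrak c}$ and multiply the resulting function by $\sqrt{\mathfrak c}$. Call the product $F$.

2) \emph{Upper bound.} By Lemma \ref{rough} and the constraints, $\bar h_j-\delta_{a0}$ and $\|\nabla h\|_{L^2(\ball(j,\rho))}$ are exponentially small on compact subsets of $\cW_a$. By Lemma \ref{lift}(iii), $F\to1$ uniformly on $\cA$ and $F\to0$ uniformly on $\cB$. An affine change followed by truncation to $[0,1]$ gives
\[
\capa(\cA,\cB)\le(1+o(1))\cE(F)\le(1+3\eps+o(1))\,\mathfrak c.
\]

3) \emph{Lower bound.} By step 2 and Lemma \ref{rough}, $Pu_*-\delta_{a0}$ is exponentially small on the support of $g_a$. Hence $\langle g,Pu_*\rangle=(1+o(1))\mathfrak c$. Lemma \ref{lift}(i) and (ii) give
\[
(1+o(1))\,\mathfrak c\le\big(\sqrt{1+3\eps}+\eps\big)\sqrt{\mathfrak c}\,\capa(\cA,\cB)^{1/2}.
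\]
Since $\eps$ is arbitrary, $\capa(\cA,\cB)=(1+o(1))\mathfrak c$.

4) It remains to compare $\mathfrak c$ with $\Capa_n$. For bounded $x$ the drift of $\bL$ is $O(\sqrt n)$. With $r=n^{-1/2}$, the local maximum estimate \cite[Theorem 8.17]{gt} therefore gives
\[
|h(y)-\delta_{a0}|\le C\big(r^{-p/2}\|h-\delta_{a0}\|_{L^2(\ball(y,2r))}+r^2\|g\|_\infty\big).
\]
Consequently
\begin{equation}\label{unif}
h\to\delta_{a0}\quad\text{uniformly on compact subsets of }\cW_a .
\end{equation}
Truncation gives $\Capa_n\le(1+o(1))\mathfrak c$. Let $f$ attain $\Capa_n$. Lemma \ref{rough} gives $\bE(h,f)=\langle g,f\rangle=(1+o(1))\mathfrak c$. By the Cauchy--Schwarz inequality, $\Capa_n\ge(1+o(1))\mathfrak c$.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{pot} and Theorem \ref{capthm}, it remains to show that $\mu(u_*)=(1+o(1))\bmu(\cW_0)$. Note that $\bmu(\cW_0)\ge e^{-nJ(m)-o(n)}$.

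1) Put $s=e^{-n^2}$ and $u=\sqrt{u_*+s}-\sqrt s$. Then $0\le u\le1$ and $|u^2-u_*|\le2\sqrt s$, so it suffices to evaluate $\mu(u^2)$. The function $u$ vanishes on $\cB$ and equals a constant $1-o(1)$ on $\cA$. We use $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$ and the harmonicity of $u_*$ outside $\cA\cup\cB$ to get
\[
\cE(u)\le\tfrac14\cE\big(u_*,\log(1+u_*/s)\big)=\tfrac14\log(1+1/s)\capa(\cA,\cB)=e^{-n\Phi+o(n)}.
\]

2) By Lemma \ref{rough}, $Pu\to1$ uniformly on a neighbourhood of the compact set $\cW_0\cap\{J\le J(m)\}$.

Next let $x\notin\cW_0$ with $J(x)\le J(m)$, and put $\eta=(\Phi-J(m))/3$. The component of $\{J<J(x)+\eta\}$ containing $x$ is disjoint from $\cW_0$ and contains a local minimum of level at most $J(m)$. By Assumption \ref{ass}, this minimum is in $M$. Lemma \ref{rough} gives $(Pu)^2\le e^{n(J(x)+\eta)}\cE(u)$ near $x$. The integral of $(Pu)^2$ against $\bmu$ over a small neighbourhood of $x$ is thus at most $e^{2n\eta}\cE(u)=o(\bmu(\cW_0))$.

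Finitely many of these neighbourhoods cover $\{J\le J(m)\}$, and the complement of their union has mass $o(\bmu(\cW_0))$. With $\vartheta$ from Lemma \ref{mass}, we conclude that
\[
\|\vartheta Pu\|^2=\bmu(\vartheta^2;\cW_0)+o(\bmu(\cW_0)).
\]

3) Apply the second inequality of Lemma \ref{mass} to the function $f_0$ from the proof of Theorem \ref{capthm}. It gives $\bmu(\vartheta^2;\cW_0)\ge(1-\eps-o(1))\bmu(\cW_0)$. The first inequality then gives $\mu(u^2)=(1+O(\eps)+o(1))\bmu(\cW_0)$. Let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
1) For $g\in L^2(\bmu)$ with mean zero and support in $\Omega_R$, put
\[
\cG(g)=\sup_u\frac{\langle g,Pu\rangle^2}{\cE(u)},\qquad \bG(g)=\sup_f\frac{\langle g,f\rangle^2}{\bE(f)},
\]
the suprema being over non-constant functions. If $-\bL h=g$, then $\bG(g)=\bE(h)$. Lemmas \ref{local} and \ref{apriori}(a), applied to $\langle g,Pu\rangle=\bE(h,Pu)$, give $\cG(g)\le C_R(\bG(g)+\|g\|^2)$. We claim that for large $n$
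\begin{equation}\label{green}
|\cG(g)-\bG(g)|\le\eps\,\bG(g)+C_{\eps,R}\|g\|^2 .
\end{equation}
Otherwise there is a sequence of counterexamples in which $n$ and the constant both tend to infinity. The preceding bound forces $\|g\|^2=o(\bG(g))$ along it. Lemma \ref{lift}(i) and (ii) then give $\cG(g)/\bG(g)\to1$, a contradiction.

Fix a small $\eps$, and take $R$ and $\vartheta$ from Lemma \ref{mass}. Constants may now depend on $\eps$, but not on $k$.

2) Choose $u$ with $\mu(u^2)=1$ in the span of the first $k+1$ eigenfunctions of $\cL$, such that $g=\vartheta^2Pu$ is orthogonal to the first $k$ eigenfunctions of $\bL$. Put $N=\|\vartheta Pu\|^2$. Then $\|g\|^2\le N=\langle g,Pu\rangle$ and $\bG(g)\le N/\bar\gamma_k$. By \eqref{green},
\[
N^2\le\gamma_k\,\cG(g)\le\gamma_kN\big((1+\eps)/\bar\gamma_k+C\big).
\]
Lemma \ref{mass} gives $N\ge1-\eps-C\gamma_k$. Hence $(1-\eps)/\gamma_k\le(1+\eps)/\bar\gamma_k+C$.

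3) For the converse we may assume $\bar\gamma_k\le1$. Choose $f$ with $\|f\|=1$ in the span of the first $k+1$ eigenfunctions of $\bL$, such that $g=\vartheta^2f$ satisfies $\langle g,Pu\rangle=0$ for each of the first $k$ eigenfunctions $u$ of $\cL$. Since $P1=1$, the function $g$ has mean zero. Put $N=\|\vartheta f\|^2$. Lemma \ref{mass} gives $N\ge1-2\eps$, and testing with $f$ gives $\bG(g)\ge N^2/\bar\gamma_k$.

The supremum defining $\cG(g)$ may be restricted to $u$ orthogonal to the first $k$ eigenfunctions. For these, Lemma \ref{mass} gives
\[
\langle g,Pu\rangle^2\le N\|\vartheta Pu\|^2\le N\big((1+\eps)/\gamma_k+C\big)\cE(u).
\]
By \eqref{green}, $(1-\eps)(1-2\eps)/\bar\gamma_k\le(1+\eps)/\gamma_k+C$. Renaming $\eps$ completes the proof.
\end{proof}

We finish by evaluating the prefactor. We return to the variable $x$. At a fixed point, $\Sigma$, $D$ and $\lambda$ now denote their limits as $n\to\infty$. Near a critical point $z$ of $J$ we use coordinates $x=z+\mathsf T(s,x')$ with $(s,x')\in\R\times\R^{p-1}$. The matrix $\mathsf T$ is chosen so that $\mathsf T\mathsf T^T=D(z)$ and $\mathsf T^TJ''(z)\mathsf T$ is diagonal with non-decreasing entries. Unless $J''(z)$ is positive definite, the first entry is $-\lambda(z)$ by \eqref{eig}. Put
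\[
w_n(z)=\frac1n\Big(\frac n{2\pi}\Big)^{p/2}\sqrt{\frac{\det D(z)}{\det\Sigma(z)}} .
\]

\begin{prop}\label{explicit}
Let Assumption \ref{ass} hold. Suppose that $\{J\le\Phi\}$ is the union of closed sets $G_0\ni m$ and $G_1\supset M$ with finite intersection $\mathcal Z$. Suppose that each $z\in\mathcal Z$ lies in $\partial\cW_0\cap\partial\cW_a$ for some $a\ge1$, and that $J''(z)$ has a negative eigenvalue or a one-dimensional kernel. Then, for admissible $\cA,\cB$,
\[
\ev^{\nu_{\cA,\cB}}[\tau_\cB]=(1+o(1))\frac{n\,\bmu(\cW_0)}{\sum_{z\in\mathcal Z}\mathfrak c_n(z)},
\]
where
\[
\mathfrak c_n(z)=\begin{cases}
\displaystyle w_n(z)\sqrt{\frac{n\lambda(z)}{2\pi}}\int e^{-n\max_sJ_n(s,x')}\,dx'&\text{if }\lambda(z)>0,\\[3ex]
\displaystyle w_n(z)\Big(\int\frac{ds}{\int e^{-nJ_n(s,x')}\,dx'}\Big)^{-1}&\text{if }\lambda(z)=0 .
\end{cases}
\]
Here $s$ and $x'$ range over $|s|,|x'|\le r$, for any sufficiently small fixed $r>0$. For $p=1$ the integrals in $x'$ are omitted.
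\end{prop}

\begin{proof}
1) \emph{Local geometry.} Each $z\in\mathcal Z$ is a critical point which is not a local minimum, because it borders two components of $\{J<\Phi\}$. By connectedness, $\cW_0\subset G_0$ and $\cW_a\subset G_1$ for $a\ge1$.

Suppose $\lambda(z)>0$. Take a box $Q=\{|s|\le r,\ |x'|\le cr\}$ with $J<\Phi$ on the faces $s=\pm r$. In $Q$ the function $J$ is strictly concave in $s$, with maximizer $s(x')$. From any point of $Q$ it decreases strictly along a segment to one of these faces. So one face lies in $\cW_0$ and the other in $\cW_a$. A point of the ridge $\{s=s(x')\}$ with $J\le\Phi$ lies in the closures of both wells, hence equals $z$.

Suppose $\lambda(z)=0$, and take $Q=\{|s|,|x'|\le r\}$. In $Q$ the function $J$ is strictly convex in $x'$, with minimizer $x'(s)$. Moreover $J>\Phi$ on $\{|x'|=r\}$ and on $\{s=0\}\setminus\{z\}$. Each of $\cW_0$ and $\cW_a$ therefore contains paths in $Q$ from points arbitrarily close to $z$ to a face $s=\pm r$. The slices of $Q\cap\{J<\Phi\}$ at fixed $s$ are convex, so the two wells use opposite sides. Hence the valley $\{(s,x'(s)):s\ne0\}$ lies in $\cW_0$ on one side and in $\cW_a$ on the other.

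In both cases a hypersurface, namely the ridge or $\{s=0\}$, meets $\{J\le\Phi\}$ only at $z$ and separates $G_0$ from $G_1$ in $Q$. It also follows that $\mathfrak c_n(z)=e^{-n\Phi+o(n)}$, and that shrinking the ranges of integration changes $\mathfrak c_n(z)$ by a factor $1+o(1)$. Given $\eps>0$, we may thus take $Q$ so small that, for large $n$, the matrices $D$, $\Sigma$ and $J_n''$ on $Q$ are within $\eps$ of their limits at $z$. Then the ridge $s_n(x')$, respectively the valley $x_n'(s)$, of $J_n$ has slope $O(\eps)$. The energy of a function $f$ in $Q$ is
\[
(1+O(\eps))\,w_n(z)\int_Q|\nabla f|^2e^{-nJ_n}\,ds\,dx'.
\]

2) \emph{Upper bound.} Let $\varphi$ pass monotonically between $0$ and $1$ on $[-\eta,\eta]$, be constant outside, and equal $1$ on the side of $G_0$. If $\lambda(z)>0$, take $\varphi'\propto e^{-n\lambda(z)s^2/2}$ and $f=\varphi(s-s_n(x'))$. If $\lambda(z)=0$, take $\varphi'\propto(\int e^{-nJ_n}dx')^{-1}$ and $f=\varphi(s)$. The energy of $f$ in $Q$ is $(1+O(\eps))\mathfrak c_n(z)$. This is immediate in the second case. In the first it follows from
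\begin{equation}\label{ridge}
J_n(s,x')=J_n(s_n(x'),x')-\tfrac12(\lambda(z)+O(\eps))(s-s_n(x'))^2 .
\end{equation}
Outside the interiors of the boxes $\frac12Q$, the sets $G_0$ and $G_1$ are compact and disjoint. Take a fixed smooth function, with compact support, equal to $1$ near the first and to $0$ near the second. For small $\eta$ it agrees with $f$ near $\{J\le\Phi\}\cap(Q\setminus\frac12Q)$. Joining the functions by cutoffs in $Q\setminus\frac12Q$ costs energy $O(e^{-n(\Phi+c)})$, since all gradients are polynomially bounded. Thus $\Capa_n\le(1+O(\eps))\sum_z\mathfrak c_n(z)$.

3) \emph{Lower bound.} Use the function $h$ from the proof of Theorem \ref{capthm}. It satisfies \eqref{unif} and $\bE(h)=(1+o(1))\Capa_n$. If $\lambda(z)>0$, then $h$ changes by $1+o(1)$ along each segment $x'=\text{const}$ in $Q$. By the Cauchy--Schwarz inequality,
\[
\int(\partial_sh)^2e^{-nJ_n}\,ds\ge(1+o(1))\Big(\int e^{nJ_n}\,ds\Big)^{-1}.
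\]
Insert \eqref{ridge} and integrate over $x'$.

If $\lambda(z)=0$, apply the same inequality along the curves $s\mapsto(s,x_n'(s)+\zeta)$ with $|\zeta|\le n^{-1/3}$. They have slope $O(\eps)$, and their endpoints stay in compact subsets of the two wells. Along them
\[
J_n=J_n(s,x_n'(s))+\tfrac12(1+O(\eps))\,\zeta\cdot\partial_{x'}^2J(z)\,\zeta .
\]
Integrate over $\zeta$, and use the same expansion in the definition of $\mathfrak c_n(z)$.

In both cases the energy of $h$ in $Q$ is at least $(1-O(\eps))\mathfrak c_n(z)$. Sum over $z$, let $\eps\downarrow0$ and apply Theorem \ref{main}.
\end{proof}

\noindent{\bf Remark.} In Proposition \ref{explicit}, suppose that $m$ is the unique minimizer of $J$ in $\cW_0$ and that $m$ and all $z\in\mathcal Z$ are non-degenerate. Let $m_n$ and $z_n$ be the nearby critical points of $I_n$. Laplace's method gives the Eyring--Kramers formula
\[
\ev^{\nu_{\cA,\cB}}[\tau_\cB]=\frac{(1+o(1))\,2\pi n\,e^{-nI_n(m_n)}}{\sqrt{\det(1-\Sigma V'')(m)}}\Bigg(\sum_{z\in\mathcal Z}\frac{\lambda(z)\,e^{-nI_n(z_n)}}{\sqrt{|\det(1-\Sigma V'')(z)|}}\Bigg)^{-1}.
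\]

\noindent{\bf Example.} Let $p=2$ and let the $\xi_i$ be independent and uniform on $\{-1,1\}^2$. By the choice of $v$, the function $I$ can be prescribed on a disc around $0$. Make it a double well with non-degenerate minima of different levels, with $\mathcal Z=\{0\}$, and with
\[
I(x)=\Phi-x_1^2+x_2^{2k}\qquad\text{near }0,
\]
where $k\ge1$ is an integer. The function $L_n$ depends on the patterns only through their overlap $q_n$, and $q_n=O(n^{-1/2}\log n)$ almost surely. Near $0$, the function $L_n^*$ is smooth in $(x,q_n)$ and vanishes at $x=0$. It is unchanged when $q_n$ and one coordinate of $x$ change sign together. Hence $J_n-J=O(|q_nx_1x_2|+q_n^2|x|^2)$, and
\[
\max_{x_1}J_n=\Phi+x_2^{2k}+O(q_n^2x_2^2).
\]
Since $D(0)$ is twice the identity, Proposition \ref{explicit} gives, almost surely,
\[
\ev^{\nu_{\cA,\cB}}[\tau_\cB]=(C+o(1))\,n^{\frac12+\frac1{2k}}\,e^{n(I_n(0)-I_n(m_n))}
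\]
with a constant $C\in(0,\infty)$. The Hessian at the saddle is the same for all $k\ge2$, while the power of $n$ depends on $k$.

\end{document}
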